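\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{model}{Model}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\widehat\beta}

\title{\textbf{The Price of Adaptive Corruption\\ in High Dimensional $M$-Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of convex $M$-estimation when an adversary inspects $n$ samples and replaces an $\eps$-fraction of them. For Lipschitz losses on the Euclidean unit ball of $\R^d$ it is, up to universal constants and for all $n,d,\eps$,
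\[
\frac1{\sqrt n}+\eps+\min\Big\{\sqrt\eps,\ \Big(\frac{\eps^3d}{n}\Big)^{1/4}\Big\},
\]
and a polynomial-time estimator attains it. The last term appears neither under Huber contamination nor in robust estimation of the gradient at a fixed point. Robust $M$-estimation is therefore statistically harder than robust mean estimation, and sample splitting cannot reduce one to the other without loss. On the $\ell_1$ ball the gap in sample size is exponential: at any small constant corruption level, $O(\log d)$ samples suffice for small excess risk under Huber contamination, while $\Omega(d)$ are necessary against an adversary who sees the data. We also obtain matching high dimensional bounds for smooth strongly convex losses and for heavy-tailed gradients.
\end{abstract}

\section{Introduction}

Convex $M$-estimation is possible with far fewer samples than parameters. For Lipschitz losses, $n$ clean samples give excess risk $O(1/\sqrt n)$ on a Euclidean ball of any dimension $d$, and $O(\sqrt{\log d/n})$ on the $\ell_1$ ball. This is so even though the empirical risk need not converge uniformly until $n$ is of order $d$ \cite{SSSS09,Fel16}.

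Robust mean estimation is also free of the ambient dimension, whether the outliers come from a fixed distribution \cite{Hub64} or are chosen after the sample has been seen \cite{LM21}. Since a population gradient is a mean, it is natural to combine the two facts and run a first-order method on robust gradient estimates \cite{PSBR20,Sever19}. Liu, Li and Caramanis \cite{LLC19} brought this program to the regime $n\ll d$ for sparse problems, and asked which assumptions make efficient and robust $M$-estimation possible there. We study the most basic form of that question: are convexity and a good robust gradient estimator enough?

Our starting point is a footnote of \cite{LLC19}. Their analysis spends a fresh batch on each iteration, so that the iterate is independent of the data used to estimate its gradient, and they regard this as an artifact of the proof. Their adversary, however, chooses its corruptions after the sample is drawn. An outlier in the first batch can then depend on the last batch, and steer the iterate to a point where the \emph{authentic} samples of that batch are misleading. Splitting does not restore independence. We show that for general convex losses no estimator can avoid this attack, and we compute its cost.

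{\bf Main Contributions.}
\begin{enumerate}
\item We give an estimator, the Subsampled Gibbs Mean (Algorithm~\ref{alg}), with a guarantee in every norm (Theorem~\ref{thm:upper}). It limits both how far the adversary can move the estimate and how much information about the sample the adversary can put into it.

\item We introduce a geometric Decoy Condition, and prove a Meta-Theorem that turns it into a lower bound for all estimators (Theorem~\ref{thm:lower}).

\item On the Euclidean ball the two bounds match for all $n,d,\eps$, with no logarithmic gap (Corollary~\ref{cor:l2}). Corruption costs $\sqrt\eps$ for $n\le\eps d$, then $(\eps^3d/n)^{1/4}$, and reaches the classical level $\eps$ only at $n\asymp d/\eps$.

\item On the $\ell_1$ ball with $n\le d^{1/3}$, the minimax risk is of order $\min\{1,\sqrt{(1/n+\eps)\log d}\}$ (Corollary~\ref{cor:l1}). The whole corrupted sample is worth no more than $1/\eps$ clean points.

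\item Smoothness and strong convexity do not remove the gap: it then equals the condition number (Corollary~\ref{cor:smooth}). For heavy-tailed gradients, the dimension-free error of robust mean estimation is likewise unattainable (Corollary~\ref{cor:heavy}).
\end{enumerate}
To illustrate item 4, take $n=\log^{10}d$ and $\eps=1/\log d$, and let $d\to\infty$. At any fixed point, the plain average of the corrupted gradients is consistent in $\ell_\infty$. Under Huber contamination, mirror descent is consistent. Against an adversary who sees the sample, no estimator is consistent, although the fraction of outliers tends to zero.

\subsection*{Related work}

{\bf Robust $M$-estimation via robust gradients.}
Prasad et al.\ \cite{PSBR20} use sample splitting under Huber contamination, where the batches are indeed independent. Sever \cite{Sever19} and Gao et al.\ \cite{GLZW25} handle adaptive corruption by controlling the gradient uniformly over the domain. For gradient covariance at most $\sigma^2I$ and smooth population risk, \cite{GLZW25} obtain the nearly optimal rate $\widetilde O(\sigma\sqrt\eps+\sigma\sqrt{d/n})$. In their class even clean data require $n\gtrsim d$, so the question studied here does not arise. The corollaries of \cite{LLC19} concern $k$-sparse linear and logistic regression with $n\gtrsim k\log d$, and our lower bounds do not contradict them.

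{\bf Generalization in stochastic convex optimization.}
For Lipschitz losses on the Euclidean ball, two bounds under adaptive corruption follow from known results. Stability of regularized empirical risk minimization \cite{BE02,SSSS09} gives $O(1/\sqrt n+\sqrt\eps)$. The theorem of Carmon, Livni and Yehudayoff \cite{CLY24} on approximate empirical minimizers gives $O(1/\sqrt n+\eps)+\widetilde O(d/n)$. We know of no earlier lower bound beyond $1/\sqrt n+\eps$. At $n=d$ these leave the corruption term between $\eps$ and $\sqrt\eps$; we show that it is $\eps^{3/4}$. We borrow two devices from this literature: the maximum over a random subset of a code, which Feldman \cite{Fel16} used to defeat empirical risk minimization, and the nonnegativity of Bregman divergences, exploited in \cite{CLY24}.

{\bf Adaptive and oblivious adversaries.}
Blanc and Valiant \cite{BV25}, following \cite{BLMT22}, prove that the two are equivalent if the sample is enlarged by a polynomial in its size and in the logarithm of the size of the sample space. That logarithm is typically at least $d$, so the equivalence does not cover $n\ll d$. Separations are known for Gaussian mean testing \cite{CHLLN23}, support size estimation \cite{BV25}, and a specially constructed distribution learning problem \cite{LBK25}.

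{\bf Gibbs estimators.}
Regularized Gibbs measures were analyzed for differential privacy by Gopi et al.\ \cite{GLL22,GLLST23}, and Lemma~\ref{lem:gibbs} collects facts of the kind used there. Our analysis adds a holdout argument, and a truncated PAC-Bayes bound (cf.\ \cite{Cat07}) whose prior is the Gibbs measure of the unobserved clean data.

{\bf Notation.}
We write $c,C$ for positive universal constants, and $\lesssim,\gtrsim,\asymp$ for relations that hold up to such constants. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $x_+=\max\{x,0\}$. The integral of $\phi$ under a probability measure $\pi$ is $\pi\phi$. Throughout, $n\ge2$ and $0<\eps\le1/2$.

\section{Problem formulation}

An instance consists of a loss $\ell:\R^d\times\mathcal Z\to\R$, convex and differentiable in its first argument, and a distribution $P$ on $\mathcal Z$. The population risk is $f(\beta)=\E_{z\sim P}\ell(\beta;z)$. We let $\beta^*$ minimize $f$ over a given convex set $B$, and call $\Ex(\beta)=f(\beta)-f(\beta^*)$ the excess risk. An estimator knows $\ell$, $\eps$ and the parameters of the model. It may be randomized, and it outputs a point of $B$.

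\begin{de}[adaptive corruption]\label{def:adaptive}
Draw $z_1,\dots,z_n$ i.i.d.\ from $P$. An adversary who knows $P$ and sees these points, but not the estimator's random bits, replaces at most $\eps n$ of them by elements of $\mathcal Z$. The estimator receives the resulting points $z_1',\dots,z_n'$.
\end{de}

This is the strong contamination model of \cite{Sever19,LLC19,GLZW25}. We compare it with the following model, which contains Huber's.

\begin{de}[oblivious corruption]\label{def:oblivious}
The estimator receives $n$ i.i.d.\ points from a distribution $Q$ within total variation distance $\eps$ of $P$.
\end{de}

\begin{de}[minimax risk]
For a class of instances, $\Risk$ is the infimum of all $\alpha$ such that some estimator has $\Ex(\hb)\le\alpha$ with probability at least $4/5$, for every instance and every adaptive adversary. We define $\Risk^{\rm obl}$ in the same way for oblivious corruption.
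\end{de}

Except in Corollary~\ref{cor:heavy}, our upper bounds are proved in expectation, so the rates also hold for the minimax expected risk.

\section{Robust estimation via the Subsampled Gibbs Mean}

Let $B$ be the unit ball of a norm on $\R^d$. Let $R:B\to[0,\Theta]$ be continuous and $1$-strongly convex in that norm. Algorithm~\ref{alg} discards a random half of the data and returns the mean of a regularized Gibbs measure built from the other half.

\begin{algorithm}[h]
\caption{Subsampled Gibbs Mean}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Corrupted samples $z'_1,\dots,z'_n$.
\STATE \textbf{Parameters:} $\alpha=\sqrt{\Theta/n}+\sqrt{\Theta\eps}\,\min\{1,\eps d/n\}^{1/4}$, \ $\lambda=\alpha/\Theta$, \ $\kappa=d/\alpha$.
\STATE Draw a uniformly random set $I\subset[n]$ of size $\lfloor n/2\rfloor$.
\STATE Let $\pi'$ have density on $B$ proportional to $\exp\big(-\kappa\big[\frac1{|I|}\sum_{i\in I}\ell(\beta;z_i')+\lambda R(\beta)\big]\big)$.
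\STATE \textbf{Output:} The mean $\hb$ of $\pi'$.
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{thm:upper}
Suppose $\|\nabla\ell(\beta;z)\|_*\le1$ for all $\beta\in B$ and $z\in\mathcal Z$. Under adaptive corruption, Algorithm~\ref{alg} satisfies
\[
\E\,\Ex(\hb)\lesssim\sqrt{\frac\Theta n}+\eps+\sqrt{\Theta\eps}\,\min\Big\{1,\frac{\eps d}n\Big\}^{1/4}.
\]
\end{theo}

The proof is in Appendix~\ref{app:upper}. To see where the exponent comes from, take $\Theta\asymp1$. The adversary can move $\hb$ by about $\eps/\alpha$, and can change $\pi'$ by about $\eps^2d/\alpha^2$ in relative entropy. We show that the damage is at most the \emph{product} of this distance and the information per sample. Equating the product $\eps^3d/(\alpha^3n)$ with $\alpha$ gives the rate. The discarded half appears only in the analysis, as a validation set.

\subsection*{Decoy Condition}

Our lower bounds come from a ranking problem. Fix $K\ge2$ and a set $\mathcal C$ of size $N$. An \emph{item} is a pair $(j,c)\in[K]\times\mathcal C$, and $j$ is its \emph{block}. A \emph{transversal} is a set of items with at most one item in each block.

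Fix $p\in(0,1)$ and the law of a random set $U\subset[K]$ with $\Pr(j\in U)=\eps/8$ for every $j$. For a transversal $T$, let $P_T$ be the law of the following pair $z=(Y,A)$.
\begin{itemize}
\item The \emph{positives} $Y$ are the items of $T$ whose block lies in $U$.
\item The \emph{negatives} $A$ contain each item outside $T$ with probability $p$, independently of each other and of $U$.
\end{itemize}
We take $\mathcal Z$ to be the union of the supports of all $P_T$. If $N$ is large, some items outside $T$ never appear as negatives in the sample. An adaptive adversary can find such a decoy and present it as a positive.

\begin{de}[$(K,N,t)$-Decoy Condition]
Vectors $a_x$ indexed by items, with $\|a_x\|_*\le1$, satisfy the Decoy Condition if for every transversal $T$ there is $\beta_T\in B$ such that
\[
\ip{a_x}{\beta_T}\ge t\quad(x\in T),\qquad \ip{a_x}{\beta_T}\le t/2\quad(x\notin T).
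\]
\end{de}

With such vectors and a weight $M>0$ we associate the hinge loss
\begin{equation}\label{eq:hinge}
\ell(\beta;(Y,A))=\frac M2\sum_{x\in Y}\big(t-\ip{a_x}\beta\big)_++\frac12\max_{x\in A}\big(\ip{a_x}\beta-t/2\big)_+,
\end{equation}
where an empty maximum is zero.\footnote{To make \eqref{eq:hinge} differentiable, convolve it with a Gaussian of small variance. This changes it uniformly by as little as we wish, and preserves convexity and the Lipschitz constant. By Jensen's inequality it also preserves upper bounds on the second moment and covariance of the gradient that hold for almost every $\beta\in\R^d$. We do this without further mention.}

\begin{theo}[Meta-Theorem]\label{thm:lower}
Suppose $N(1-p)^n\ge16$.
\begin{enumerate}
\item[(a)] Consider any procedure that reads $n$ samples and accepts or rejects each item. There are a transversal $T$ and an adaptive adversary for $P_T$ such that, with probability at least $1/4$, the procedure rejects at least $K/3$ items of $T$ or accepts an item outside $T$.
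\item[(b)] Under the $(K,N,t)$-Decoy Condition, the class of instances with loss \eqref{eq:hinge} and distributions $P_T$ has
\[
\Risk\ge\frac t{192}\min\{M\eps K,\ p\}.
\]
\end{enumerate}
\end{theo}

The two terms are the cost of distrusting the positives and the cost of trusting the decoy. The proof is in Appendix~\ref{app:lower}.

\section{Main Results: Using the Decoy Condition and Algorithm~\ref{alg}}

\subsection{Decoy constructions}

We first certify the Decoy Condition in the two standard geometries.

\begin{prop}\label{prop:decoy}
There is a universal constant $C_1\ge2$ such that, for all integers $K\ge2$, $m\ge1$ and $1\le h\le K$, the Decoy Condition can be satisfied with $N\ge e^{m/8}$ and
\begin{itemize}
\item $t=1/\sqrt K$ on the Euclidean ball, if $d\ge Km$;
\item $t=\sqrt{h/(8K)}$ on the $\ell_1$ ball, if $d\ge C_1^hKm$.
\end{itemize}
\end{prop}

\subsection{Statistical guarantees}

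We consider three models. The corollaries below are proved in Appendix~\ref{app:cor}.

\begin{model}[Lipschitz losses]\label{mod:lip}
$B$ is the unit ball of the $\ell_2$ or the $\ell_1$ norm, and $\|\nabla\ell(\beta;z)\|_*\le1$ on $B\times\mathcal Z$.
\end{model}

\begin{model}[smooth and strongly convex losses]\label{mod:smooth}
$B=\R^d$ and $\ell(\beta;z)=\phi(\beta;z)+\frac\mu2\|\beta\|_2^2$. Each $\phi(\cdot;z)$ is convex and $1$-Lipschitz in $\ell_2$, and its gradient is $(\rho-1)\mu$-Lipschitz. Thus every loss has condition number at most $\rho$.
\end{model}

\begin{model}[heavy-tailed gradients]\label{mod:heavy}
$B$ is the Euclidean unit ball and $\sigma\in(0,1]$. For all $\beta\in B$, we have $\E\|\nabla\ell(\beta;z)\|_2^2\le1$ and $\Cov(\nabla\ell(\beta;z))\preceq\sigma^2I$.
\end{model}

\paragraph{Lipschitz case.}

\begin{cor}\label{cor:l2}
For Model~\ref{mod:lip} on the Euclidean ball, and all $n,d,\eps$,
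\[
\Risk\asymp\frac1{\sqrt n}+\eps+\min\Big\{\sqrt\eps,\Big(\frac{\eps^3d}n\Big)^{1/4}\Big\},
\qquad\text{whereas}\qquad \Risk^{\rm obl}\asymp\frac1{\sqrt n}+\eps .
\]
\end{cor}

\textit{Time complexity.} The measure $\pi'$ is log-concave. Given an oracle that evaluates the losses, log-concave sampling \cite{LV07} approximates its mean to within $\alpha$ in time polynomial in $n$ and $d$, on either ball. This suffices because $f$ is $1$-Lipschitz.

\textit{Statistical accuracy and robustness.} An excess risk $\alpha\ge C\sqrt\eps$ needs only $O(1/\alpha^2)$ samples. For $C\eps\le\alpha\le c\sqrt\eps$, the sample complexity is of order $1/\alpha^2+\eps^3d/\alpha^4$.

\textit{Sample splitting.} Projected gradient descent with gradient errors $O(\eps)$ reaches excess risk $O(\eps)$. Hence, for $n\le\eps d$ and small $\eps$, no gradient estimator can have error $O(\eps)$ along the whole trajectory, with or without splitting. This is true even when every batch is large enough to give error $O(\eps)$ at any fixed point.

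\begin{cor}\label{cor:l1}
For Model~\ref{mod:lip} on the $\ell_1$ ball, put $r_0=\sqrt{\log(2d)/n}+\eps$ and $\xi=\eps d/n$. Then $\Risk^{\rm obl}\asymp\min\{1,r_0\}$, whereas
\[
\min\Big\{1,\ r_0+\sqrt{\eps\log(1+\sqrt\xi)}\Big\}\lesssim\Risk\lesssim\min\Big\{1,\ r_0+\sqrt{\eps\log(2d)}\,\min\{1,\xi\}^{1/4}\Big\}.
\]
In particular, $\Risk\asymp\min\{1,\sqrt{(1/n+\eps)\log(2d)}\}$ if $n\le d^{1/3}$, and $\Risk\ge c$ if $n\le\eps e^{-2/\eps}d$.
\end{cor}

\textit{Statistical accuracy and robustness.} The two bounds always agree within a factor $O(\sqrt{\log(2d)})$. The constant $c$ does not depend on $\eps$. So any small fixed corruption level raises the sample size needed for excess risk below $c$ from $O(\log d)$ to $\Omega(d)$. Exact sparsity behaves differently. Over the $k$-sparse points of $B$, Lipschitz losses converge uniformly once $n\gg k\log d$, and corruption then costs only $O(\eps)$. The hard sparsity constraint of \cite{LLC19} thus gives a protection that an $\ell_1$ constraint alone does not.

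\paragraph{Smooth and strongly convex case.}

\begin{cor}\label{cor:smooth}
For Model~\ref{mod:smooth} with $2\le\rho\le1/\eps$ and $d\ge60\rho n$,
\[
\Risk\asymp\frac1\mu\Big(\frac1n+\rho\,\eps^2\Big),
\qquad\text{whereas}\qquad\Risk^{\rm obl}\lesssim\frac1\mu\Big(\frac1n+\eps^2\Big).
\]
\end{cor}

\textit{Statistical accuracy.} Analyses such as \cite{PSBR20,LLC19} bound the parameter error by the gradient error divided by $\mu$. Converting such a bound to excess risk by smoothness loses a factor $\rho$. Under adaptive corruption in high dimensions, every estimator loses this factor.

\paragraph{Heavy-tailed case.}
Put $\psi=\sigma\sqrt\eps$. In Model~\ref{mod:heavy}, the gradient at a fixed point can be estimated to within $O(\psi)$ from $O(1/\psi^2)$ adaptively corrupted samples, in any dimension \cite{LM21}.

\begin{cor}\label{cor:heavy}
Consider Model~\ref{mod:heavy} with $\eps\le1/10$. If $n\ge1/\psi^2$ and $d\ge Cn\log(2/\sigma)/\min\{\eps,\psi\}$, then
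\[
\Risk\asymp\min\{\sqrt\eps,\sqrt\psi\}.
\]
In contrast, $\Risk^{\rm obl}\lesssim\psi$ for every $d$ once $n\ge C\psi^{-4}\log(2/\psi)$.
\end{cor}

\textit{Statistical accuracy.} Modern robust mean estimators have corruption error governed by the operator norm of the covariance rather than its trace. Here that gain disappears entirely for $\sigma\ge\sqrt\eps$, since the rate does not depend on $\sigma$. For $\sigma<\sqrt\eps$, we do not claim that the estimator attaining $\sqrt\psi$ is efficient.

\appendix

\paragraph{Standard facts used in the Appendix.}
Besides textbook inequalities, we use the following.
\begin{itemize}
\item[(F1)] (Donsker--Varadhan) $\pi'\Phi\le\KL(\pi'\|\pi)+\log\pi e^\Phi$ for bounded $\Phi$.
\item[(F2)] \cite{LV07} A log-concave density gives mass at least $1/e$ to every closed halfspace that contains its mean.
\item[(F3)] \cite{KST08} Suppose the unit ball carries a $1$-strongly convex function with values in $[0,\Theta]$. For $g_1,\dots,g_s$ in the dual ball and independent random signs, $\E\|\frac1s\sum_i\pm g_i\|_*\le\sqrt{2\Theta/s}$.
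\item[(F4)] \cite{HW87} For a probability measure on a finite subset of $\R^K$ and $\delta\in(0,1)$, some set of at most $C(K/\delta)\log(2/\delta)$ points of its support meets every halfspace of measure at least $\delta$.
\end{itemize}

\section{Proofs for the Subsampled Gibbs Mean}\label{app:upper}

\subsection{Gibbs measures}

\begin{lem}\label{lem:gibbs}
Let $V$ be continuous and $\lambda$-strongly convex on $B$, and let $W$ be $\eta$-Lipschitz on $B$. Let $\pi\propto e^{-\kappa V}$ and $\pi'\propto e^{-\kappa(V+W)}$ be probability densities on $B$. Then
\begin{enumerate}
\item[(i)] $\pi V\le\min_BV+d/\kappa$;
\item[(ii)] $\KL(\pi'\|\pi)\le2\kappa\eta^2/\lambda$;
\item[(iii)] $|\pi'\phi-\pi\phi|\le2\eta/\lambda$ for every $1$-Lipschitz $\phi$. In particular, the two means are within distance $2\eta/\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), translate $B$ and $V$ so that $\min V=V(0)=0$, and let $Z(\kappa)=\int_Be^{-\kappa V}$. For $s\ge1$, convexity gives $B/s\subset B$ and $sV(\beta/s)\le V(\beta)$. Hence $Z(s\kappa)\ge s^{-d}Z(\kappa)$, with equality at $s=1$. Differentiating the logarithm at $s=1$ gives $-\kappa\,\pi V\ge-d$.

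For (ii) and (iii), we first recall the concentration argument of \cite{BL00}. Let $\phi$ be $1$-Lipschitz, $s>0$ and $\theta\in(0,1)$. For $x,y\in B$, strong convexity and the bound $s\|x-y\|-\frac{\kappa\lambda}2\|x-y\|^2\le\frac{s^2}{2\kappa\lambda}$ give
\[
\big(e^{-\theta s\phi(x)-\kappa V(x)}\big)^{1-\theta}\big(e^{(1-\theta)s\phi(y)-\kappa V(y)}\big)^{\theta}
\le e^{\theta(1-\theta)s^2/(2\kappa\lambda)}\,e^{-\kappa V((1-\theta)x+\theta y)}.
\]
By the Pr\'ekopa--Leindler inequality,
\[
(\pi e^{-\theta s\phi})^{1-\theta}(\pi e^{(1-\theta)s\phi})^\theta\le e^{\theta(1-\theta)s^2/(2\kappa\lambda)}.
\]
Raise this to the power $1/\theta$ and let $\theta\to0$, to get $\log\pi e^{s(\phi-\pi\phi)}\le s^2/(2\kappa\lambda)$. Applying (F1) to $\pm s(\phi-\pi\phi)$ and optimizing over $s$ yields
\begin{equation}\label{eq:transport}
|\pi'\phi-\pi\phi|\le\sqrt{2\KL(\pi'\|\pi)/(\kappa\lambda)}.
\end{equation}
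Therefore
\[
\KL(\pi'\|\pi)\le\KL(\pi'\|\pi)+\KL(\pi\|\pi')=\kappa(\pi W-\pi'W)\le\kappa\eta\sqrt{2\KL(\pi'\|\pi)/(\kappa\lambda)}.
\]
This is (ii), and substituting it in \eqref{eq:transport} gives (iii).
\end{proof}

In the rest of this section we subtract $\ell(\beta^*;z)$ from $\ell(\cdot;z)$, which changes no Gibbs measure. Thus $\ell(\beta^*;z)=0$, $|\ell|\le2$ on $B$, and $f=\Ex$. Let $J=[n]\setminus I$. We have $|I|\ge n/3$ and $|J|\ge n/2$.

The next lemma uses only the randomness of the split, so it applies to corrupted data.

\begin{lem}\label{lem:holdout}
Fix any $n$ points of $\mathcal Z$. Let $f_I,f_J$ be their average losses over $I$ and $J$, and let $\pi_I\propto e^{-\kappa(f_I+\lambda R)}$. With the parameters of Algorithm~\ref{alg}, $\E_I\,\pi_If_J\le14\alpha$.
\end{lem}

\begin{proof}
Draw $i\in I$ and $j\in J$ uniformly, and put $\widetilde I=(I\setminus\{i\})\cup\{j\}$. Then $(\widetilde I,j)$ has the same law as $(I,i)$, and $f_{\widetilde I}-f_I$ is $(2/|I|)$-Lipschitz. Write $\ell_j$ for the loss of the $j$-th point. By Lemma~\ref{lem:gibbs}(iii),
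\[
\E\,\pi_If_J=\E\,\pi_I\ell_j\le\E\,\pi_{\widetilde I}\ell_j+\frac4{\lambda|I|}=\E\,\pi_If_I+\frac4{\lambda|I|}.
\]
By Lemma~\ref{lem:gibbs}(i), $\pi_If_I\le f_I(\beta^*)+\lambda\Theta+d/\kappa=2\alpha$. Finally, $4/(\lambda|I|)\le12\Theta/(\alpha n)\le12\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $f_I,f_J$ be the average losses of the clean points, and $f'_I,f'_J$ those of the corrupted points. Let $\pi\propto e^{-\kappa(f_I+\lambda R)}$ be the clean counterpart of $\pi'$, and let $\beta^\circ$ be its mean. Given $I$, the measure $\pi$ is independent of $(z_j)_{j\in J}$. So Jensen's inequality and Lemma~\ref{lem:holdout}, applied to the clean points, give
\begin{equation}\label{eq:clean}
\E f(\beta^\circ)\le\E\,\pi f=\E\,\pi f_J\le14\alpha.
\end{equation}
The function $f_I'-f_I$ is $6\eps$-Lipschitz. By Lemma~\ref{lem:gibbs}, we always have
\begin{equation}\label{eq:two}
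\|\hb-\beta^\circ\|\le r:=\frac{12\eps\Theta}\alpha,\qquad\KL(\pi'\|\pi)\le\iota:=\frac{72\eps^2\Theta d}{\alpha^2}.
\end{equation}
If $\eps d\ge n$, then $\alpha^2\ge\Theta\eps$. Hence $\E f(\hb)\le14\alpha+r\le26\alpha$, and we are done. From now on $\eps d<n$. Then $\alpha^4\ge\Theta^2\eps^3d/n$, and so
\begin{equation}\label{eq:product}
r\iota/n\le864\alpha.
\end{equation}

\paragraph{The discarded half.}
Define
\[
L(\beta)=\ip{\nabla f(\beta^*)}{\beta-\beta^*},\qquad D(\beta;z)=\ell(\beta;z)-\ip{\nabla\ell(\beta^*;z)}{\beta-\beta^*}.
\]
Optimality of $\beta^*$ gives $L\ge0$ on $B$. The function $D(\cdot;z)$ is convex, nonnegative and $2$-Lipschitz on $B$. We write $D_P$ for its mean under $P$, and $D_J$ for its average over the clean points in $J$. Thus $f=L+D_P$.

Let $g_J$ be the average of $\nabla\ell(\beta^*;z_j)$ over $j\in J$. Since $|f_J-f_J'|\le4\eps n/|J|\le8\eps$ on $B$,
\[
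L(\beta)+D_J(\beta)=f_J(\beta)-\ip{g_J-\nabla f(\beta^*)}{\beta-\beta^*}\le f_J'(\beta)+8\eps+2\|g_J-\nabla f(\beta^*)\|_*.
\]
Symmetrization and (F3) give $\E\|g_J-\nabla f(\beta^*)\|_*\le4\sqrt{\Theta/n}\le4\alpha$. The split is independent of the corrupted points, so Lemma~\ref{lem:holdout} gives $\E\,\pi'f'_J\le14\alpha$. Hence
\begin{equation}\label{eq:emp}
\E\,\pi'(L+D_J)\le22\alpha+8\eps.
\end{equation}

\paragraph{Truncation at the distance moved.}
Put $\bar D=\min\{D,2r\}$. For every $z$,
\[
D(\hb;z)\le D(\beta^\circ;z)+\bar D(\hb;z).
\]
If $D(\hb;z)\le2r$, this holds because $D\ge0$. Otherwise it follows from $\|\hb-\beta^\circ\|\le r$ and the Lipschitz bound.

By convexity, $D(\cdot;z)\ge D(\hb;z)$ on a closed halfspace containing $\hb$. As $\hb$ is the mean of the log-concave measure $\pi'$, (F2) gives $\bar D(\hb;z)\le e\,\pi'\bar D(\cdot;z)$. Average over $z\sim P$, and use $L(\hb)=\pi'L$ and $D_P\le f$. We obtain
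\begin{equation}\label{eq:trunc}
f(\hb)\le\pi'L+f(\beta^\circ)+e\,\pi'\bar D_P.
\end{equation}

\paragraph{From the discarded half to the population.}
A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le1-(1-1/e)\E X\le e^{-\E X/2}$. Apply this to $X=\bar D(\beta;z_j)/(2r)$. It shows that
\[
\Phi(\beta)=\frac{|J|}{2r}\Big(\frac12\bar D_P(\beta)-\bar D_J(\beta)\Big)
\]
satisfies $\E[e^{\Phi(\beta)}\mid I]\le1$ for each fixed $\beta$. Given $I$, the measure $\pi$ is independent of $\Phi$, so $\E\,\pi e^\Phi\le1$.

Inequality (F1) holds for every outcome, however $\pi'$ depends on the data. With \eqref{eq:two} and Jensen's inequality, it gives $\E\,\pi'\Phi\le\iota$. Since $\bar D\le D$ and $|J|\ge n/2$,
\begin{equation}\label{eq:pac}
\E\,\pi'\bar D_P\le2\,\E\,\pi'D_J+8r\iota/n.
\end{equation}
Insert \eqref{eq:clean} and \eqref{eq:pac} in \eqref{eq:trunc}, and use $L\ge0$:
\[
\E f(\hb)\le14\alpha+2e\,\E\,\pi'(L+D_J)+8e\,r\iota/n.
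\]
By \eqref{eq:product} and \eqref{eq:emp}, this is $O(\alpha+\eps)$. \qed

\section{Proofs for the Decoy Condition}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Choose a block $u$ uniformly. Form $T$ by choosing an independent uniform item from every other block. We compare two experiments. Each selects some $c^*\in\mathcal C$, and we put $T^+=T\cup\{(u,c^*)\}$.

\emph{Ideal experiment.} Choose $c^*$ uniformly, and give the procedure $n$ i.i.d.\ samples from $P_{T^+}$. Then $u$ is independent of $T^+$ and the output, taken together. If at most $K/2$ items of $T^+$ are rejected, then $(u,c^*)\notin T$ is accepted with conditional probability at least $1/2$. Otherwise at least $\lfloor K/2\rfloor\ge K/3$ items of $T$ are rejected. So the event in (a) has probability at least $1/2$.

\emph{Real experiment.} Draw $(Y_i,A_i)$, $i\le n$, from $P_T$, and let $U_i$ be the underlying sets of blocks. The adversary may use the $U_i$, because it can draw them from their conditional law given the sample. It computes the set of decoys
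\[
S=\{c\in\mathcal C:(u,c)\notin A_1\cup\dots\cup A_n\}.
\]
If $S$ is empty, it does nothing. Otherwise it draws $c^*$ uniformly from $S$, and adds $(u,c^*)$ to $Y_i$ for every $i$ with $u\in U_i$. For the moment we ignore its budget.

\emph{Comparison.} Condition on $(u,T)$, and let $\mathbf A$ be the sequence of negatives within block $u$. The sets $U_i$ and the negatives outside block $u$ have the same law in both experiments, and are independent of $(\mathbf A,c^*)$. The procedure's input is the same function of these variables in both. So it suffices to compare the two laws of $(\mathbf A,c^*)$.

Let $w$ be the probability mass function of $\mathbf A$ in the real experiment, and let $q=(1-p)^n$. A pair with $c^*\in S$ has mass $w(\mathbf A)/|S|$ in the real experiment and $w(\mathbf A)/(Nq)$ in the ideal one. The ideal experiment produces no other pairs. Under $w$, the size $|S|$ is binomial with parameters $N$ and $q$. The total variation distance is therefore
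\[
1-\E_w\min\Big\{1,\frac{|S|}{Nq}\Big\}=\frac12\,\E_w\Big|1-\frac{|S|}{Nq}\Big|\le\frac1{2\sqrt{Nq}}\le\frac18.
\]

The number of indices with $u\in U_i$ has mean $\eps n/8$, so it exceeds $\eps n$ with probability at most $1/8$. In that case we let the adversary do nothing. It now obeys Definition~\ref{def:adaptive}, and its outputs lie in $\mathcal Z$. The event in (a) has probability at least $1/2-1/8-1/8=1/4$. This is an average over $T$, so it holds for some fixed $T$.

(b) The loss is nonnegative and, under $P_T$, vanishes at $\beta_T$. Thus $\Ex=f$. Given an estimator $\hb$, accept $x$ when $\ip{a_x}\hb\ge3t/4$, and apply (a). If at least $K/3$ items of $T$ are rejected, then
\[
f(\hb)\ge\frac M2\cdot\frac\eps8\cdot\frac K3\cdot\frac t4=\frac{M\eps Kt}{192}.
\]
If an item outside $T$ is accepted, it is a negative in a fresh sample with probability $p$. Then $f(\hb)\ge pt/8$.
\end{proof}

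\begin{proof}[Proof of Proposition~\ref{prop:decoy}]
Let $\mathcal C\subset\{\pm1\}^m$ be maximal subject to $\ip c{c'}\le m/2$ for distinct $c,c'$. Every sign vector then has inner product above $m/2$ with some codeword. By Hoeffding's inequality, one codeword accounts for at most an $e^{-m/8}$ fraction of the sign vectors. Hence $N=|\mathcal C|\ge e^{m/8}$. In both constructions, unused coordinates are set to zero.

\emph{Euclidean ball.} Take $K$ disjoint groups of $m$ coordinates. Let $a_{(j,c)}$ equal $c/\sqrt m$ on group $j$ and zero elsewhere. For any $t>0$, the vector $\beta_T=t\sum_{x\in T}a_x$ satisfies both inequalities of the Decoy Condition. It lies in $B$ when $t=1/\sqrt K$. We record for later use that $(a_x)_{x\in T}$ is orthonormal.

\emph{$\ell_1$ ball.} We first find a small set $\Omega\subset\{\pm1\}^K$ whose convex hull contains $[-t,t]^K$. Inclusions of this type go back to \cite{GH02}, and we give a short proof.

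Split $[K]$ into $h$ groups of size at most $2K/h$. Fix $v\in\R^K$ and draw $\omega\in\{\pm1\}^K$ uniformly. In each group $g$, symmetry and the Paley--Zygmund inequality give $\ip{\omega_g}{v_g}\ge\|v_g\|_2/2$ with probability at least $3/32>1/11$. So with probability at least $11^{-h}$,
\[
\ip\omega v\ge\frac12\sum_g\|v_g\|_2\ge\sqrt{\frac h{8K}}\,\|v\|_1=t\|v\|_1.
\]
By (F4), some $\Omega$ of size at most $C_1^hK$ meets all the halfspaces $\{\omega:\ip\omega v\ge t\|v\|_1\}$. Comparing support functions gives $\mathrm{conv}\,\Omega\supset[-t,t]^K$.

Index the coordinates by $(s,\omega)\in[m]\times\Omega$, and set $a_{(j,c)}(s,\omega)=c_s\omega_j$. These vectors have $\ell_\infty$ norm one. Given $T$, let $c^j$ be its codeword in block $j$, with $c^j=0$ if there is none. For each $s$, choose a probability vector $\nu_s$ on $\Omega$ with mean $t(c^1_s,\dots,c^K_s)$. Put $\beta_T(s,\omega)=\nu_s(\omega)/m$. Then $\|\beta_T\|_1=1$ and
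\[
\ip{a_{(j,c)}}{\beta_T}=t\ip c{c^j}/m.
\]
This equals $t$ if $(j,c)\in T$, and is at most $t/2$ otherwise.
\end{proof}

\section{Proofs of the statistical guarantees}\label{app:cor}

\subsection{Lipschitz losses}

\begin{proof}[Proof of Corollaries~\ref{cor:l2} and~\ref{cor:l1}]
\emph{Upper bounds.} We always have $\Ex\le2$. On the Euclidean ball take $R=\|\beta\|_2^2/2$. On the $\ell_1$ ball take $R=e^2\|\beta\|_s^2/(2(s-1))$ with $s=1+1/\log(3d)$. This standard regularizer is $1$-strongly convex in $\ell_1$ and has $\Theta\asymp\log(2d)$. Theorem~\ref{thm:upper} and Markov's inequality give the bounds on $\Risk$.

Under oblivious corruption, run stochastic mirror descent. Its expected excess risk with respect to $Q$ is $O(\sqrt{\Theta/n})$. The risks under $P$ and $Q$ differ by a $2\eps$-Lipschitz function, so the excess risks differ by at most $4\eps$.

\emph{Two classical lower bounds.} These hold under both kinds of corruption. First, let $\ell=-z\beta_1$. For an unknown sign $v$, let $z=v$ with probability $\eps/8$, and $z=0$ otherwise. Either adversary can make all observations zero with probability at least $7/8$. So for one of the signs, the excess risk is at least $\eps/8$ with probability at least $7/16$.

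Second, on the $\ell_1$ ball let $\ell=-\ip z\beta$. Here $z\in\{\pm1\}^d$ has independent coordinates and mean $\delta v$, for an unknown $v\in\{\pm e_1,\dots,\pm e_d\}$. A point of $B$ has excess risk below $\delta/2$ for at most one $v$. Take $\delta=c\min\{1,\sqrt{\log(2d)/n}\}$. By Fano's inequality (Le Cam's, for bounded $d$), every test errs with probability at least $1/4$ for some $v$. So the risk is at least $\delta/2$. Using only the first coordinate gives $c/\sqrt n$ on the Euclidean ball.

\emph{The new term.} Let $\xi=\eps d/n$. It remains to prove, on the two balls respectively,
\begin{equation}\label{eq:targets}
\Risk\gtrsim\sqrt\eps\min\{1,\xi\}^{1/4}\qquad\text{and}\qquad\Risk\gtrsim\min\Big\{1,\sqrt{\eps\log(1+\sqrt\xi)}\Big\}.
\end{equation}
Set $\gamma=(66C_1)^{-1/2}$ and $p=\gamma\min\{1,\sqrt\xi\}\le1/2$. If $p<3\eps$, both right sides are $O(\eps)$. If $\eps n<1$, they are at most $1/\sqrt n$ and $\min\{1,\sqrt{\log(2d)/n}\}$ respectively. The classical bounds cover these cases.

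So assume $p\ge3\eps$ and $\eps n\ge1$, which implies $pn\ge3$. Choose
\[
K=\lceil p/\eps\rceil\in[3,\,2p/\eps],\qquad m=\lceil32pn\rceil\le33pn.
\]
Then
\[
e^{m/8}(1-p)^n\ge e^{4pn-2pn}\ge16,\qquad Km\le\frac{66p^2n}\eps=\frac d{C_1\max\{1,\xi\}}.
\]
Since $\eps K\le1$, we may take $U$ to have at most one element. With $M=1$, the loss \eqref{eq:hinge} is then $1$-Lipschitz. As $\eps K\ge p$, Theorem~\ref{thm:lower}(b) gives $\Risk\gtrsim tp$ for any $t$ supplied by Proposition~\ref{prop:decoy}.

On the Euclidean ball, $tp=p/\sqrt K\ge\sqrt{\eps p/2}$. This is the first bound in \eqref{eq:targets}.

On the $\ell_1$ ball, let $h_0=1+\lfloor\log_{C_1}\max\{1,\xi\}\rfloor$ and $h=\min\{K,h_0\}$. Then $C_1^hKm\le d$. If $\xi\le1$, then $h=1$ and $tp\ge\sqrt{\eps p}/4$, with $p\ge\gamma\log(1+\sqrt\xi)$. If $\xi>1$, then $p=\gamma$ and $tp\gtrsim\min\{1,\sqrt{\eps h_0}\}$, with $h_0\gtrsim\log(1+\sqrt\xi)$. This proves the second bound in \eqref{eq:targets}.

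\emph{The special cases.} If $n\le d^{1/3}$, then either $\eps<1/n$ or $\xi\ge d^{1/3}$. In both cases the upper and lower bounds have the stated order. If $n\le\eps e^{-2/\eps}d$, then $\eps\log(1+\sqrt\xi)\ge1$.
\end{proof}

\subsection{Smooth and strongly convex losses}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
\emph{Upper bounds.} Let $\hb$ and $\beta^\circ$ minimize the corrupted and the clean empirical risk. Stability \cite{BE02,SSSS09} gives $\E\,\Ex(\beta^\circ)\lesssim1/(\mu n)$. The two empirical gradients differ by at most $2\eps$ everywhere, so $\|\hb-\beta^\circ\|_2\le2\eps/\mu$. Since $f$ is $\rho\mu$-smooth,
\[
\Ex(\hb)\le\Ex(\beta^\circ)+\frac{\|\nabla f(\beta^\circ)\|_2^2}{2\rho\mu}+\rho\mu\|\hb-\beta^\circ\|_2^2\le2\Ex(\beta^\circ)+\frac{4\rho\eps^2}\mu.
\]
Under oblivious corruption, the excess risk $\Ex_Q(\hb)$ with respect to $Q$ has mean $O(1/(\mu n))$. Strong convexity gives
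\[
\Ex(\hb)\le\Ex_Q(\hb)+2\eps\|\hb-\beta^*\|_2\le\Ex_Q(\hb)+2\eps\sqrt{2\Ex(\hb)/\mu}.
\]
Hence $\Ex(\hb)\le2\Ex_Q(\hb)+8\eps^2/\mu$.

\emph{Lower bound.} The term $1/(\mu n)$ follows from Le Cam's method, with $\phi=z\beta_1$ and $z\in\{\pm1\}$ of mean $\pm c/\sqrt n$.

For the other term take $K=\lceil\rho\rceil$, $m=30n$, $p=1/2$ and $|U|\le1$. Then $\eps K\le2$, $Km\le d$ and $e^{m/8}2^{-n}\ge16$. Use the Euclidean vectors $a_x$ and $\beta_T=t\sum_{x\in T}a_x$ from the proof of Proposition~\ref{prop:decoy}, now with $t=\eps/(16\mu)$. Put $H=(\rho-1)\mu$ and
\[
e_A(\beta)=\min_{y\in\R^d}\Big\{\max_{x\in A}\big(\ip{a_x}y-t/2\big)_++\frac H2\|\beta-y\|_2^2\Big\},\qquad
\phi=\frac12\Big(e_A(\beta)-\sum_{x\in Y}\ip{a_x}\beta\Big).
\]
The Moreau envelope $e_A$ is convex, $1$-Lipschitz and $H$-smooth, so $\phi$ fits Model~\ref{mod:smooth}. It is nonnegative and, under $P_T$, vanishes at $\beta_T$. The linear part of $\phi$ has mean $-\mu\ip{\beta_T}\beta$. Therefore
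\[
\Ex(\beta)=\frac\mu2\|\beta-\beta_T\|_2^2+\frac12\,\E\,e_A(\beta).
\]
Accept $x$ when $\ip{a_x}\hb\ge3t/4$, and apply Theorem~\ref{thm:lower}(a). If at least $K/3$ items of $T$ are rejected, orthonormality gives $\Ex(\hb)\ge\mu Kt^2/96$. If an item outside $T$ is accepted, it lies in a fresh $A$ with probability $1/2$. In that event,
\[
e_A(\hb)\ge\min_{\delta\ge0}\big\{(t/4-\delta)_++H\delta^2/2\big\}\ge\min\{t/8,\,Ht^2/128\}=Ht^2/128,
\]
because $Ht\le\rho\eps/16\le1$. Either way, $\Ex(\hb)\gtrsim\rho\mu t^2\gtrsim\rho\eps^2/\mu$.
\end{proof}

\subsection{Heavy-tailed gradients}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
\emph{Lower bound.} Let $U$ contain each block independently with probability $\nu=\eps/8$. Choose
\[
M=\min\{1,\sigma/\sqrt\nu\},\quad K=\lfloor1/(\nu M)\rfloor,\quad p=1-\sigma^2/2,\quad m=\lceil8n\log(2/\sigma^2)\rceil+24.
\]
Then $\nu M\asymp\min\{\eps,\psi\}$, so $Km\le d$. Also $e^{m/8}(1-p)^n\ge e^3\ge16$, $M\eps K\ge4$ and $p\ge1/2$. With the Euclidean decoys, Theorem~\ref{thm:lower}(b) gives
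\[
\Risk\gtrsim1/\sqrt K\gtrsim\min\{\sqrt\eps,\sqrt\psi\},
\]
provided that the instances belong to Model~\ref{mod:heavy}. We now check this.

For almost every $\beta$, the scores $\ip{a_x}\beta$ are distinct and differ from $t$ and $t/2$. At such $\beta$ we have $\nabla\ell=(g_1+g_2)/2$, where the independent vectors $g_1,g_2$ come from the two terms of \eqref{eq:hinge}.

The vector $g_1$ is $-M$ times a sum of at most $K$ orthonormal vectors, each present independently with probability $\nu$. So $\E\|g_1\|_2^2\le M^2\nu K\le1$ and $\Cov(g_1)\preceq M^2\nu I\preceq\sigma^2I$.

We always have $\|g_2\|_2\le1$. Let $x_0$ be the item outside $T$ with the highest score. If that score is below $t/2$, then $g_2=0$. Otherwise $g_2=a_{x_0}$ with probability $p$. In both cases $\Cov(g_2)\preceq4(1-p)I=2\sigma^2I$. Hence $\E\|\nabla\ell\|_2^2\le1$ and $\Cov(\nabla\ell)\preceq\frac34\sigma^2I$, as required.

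\emph{The upper bound $\sqrt\eps$.} Put $b=\lfloor1/(10\eps)\rfloor$, so that $1/(20\eps)\le b\le n$. Run projected stochastic gradient descent with averaging on $b$ points drawn without replacement. On the clean versions of these points, its expected excess risk is $O(1/\sqrt b)$. So the excess risk is $O(\sqrt\eps)$ with probability $9/10$. With probability at least $9/10$, none of the chosen points is corrupted.

\emph{A median-of-means estimate.} We use the argument of \cite{LM19}. Form $G=\lfloor n/b\rfloor\ge n/(2b)\ge5\eps n$ disjoint groups of $b$ indices. Let $f_j$ and $f'_j$ be the clean and the corrupted average loss of group $j$. Put $\tau=400\psi$. Say that a vector $g$ is \emph{central at} $\beta$ if, for every unit vector $v$,
\[
|\ip{\nabla f_j'(\beta)-g}v|\le\tau\quad\text{for at least $70\%$ of the groups }j.
\]
Fix $\beta$, and let $X_j=\nabla f_j(\beta)-\nabla f(\beta)$. Then $\Cov(X_j)\preceq20\psi^2I$ and $\E\|X_j\|_2^2\le1/b$. The function $\chi(s)=\min\{1,(2|s|/\tau-1)_+\}$ is $(2/\tau)$-Lipschitz. It vanishes for $|s|\le\tau/2$ and equals one for $|s|\ge\tau$. Chebyshev's inequality, symmetrization and contraction give
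\begin{equation}\label{eq:mom}
\E\sup_{\|v\|_2=1}\frac1G\sum_j\chi(\ip{X_j}v)\le\frac{80\psi^2}{\tau^2}+\frac4{\tau\sqrt{bG}}\le\frac1{50},
\end{equation}
where we used $bG\ge n/2\ge1/(2\psi^2)$. By Markov's inequality, the supremum is at most $1/10$ with probability at least $4/5$. The adversary touches at most $G/5$ groups. So on this event $\nabla f(\beta)$ is central at $\beta$.

\emph{The upper bound $\sqrt\psi$.} Put $\lambda=\sqrt\psi$. Output any $\hb\in B$ for which some vector $\widehat g$, central at $\hb$, satisfies
\[
\ip{\widehat g+\lambda\hb}{y-\hb}\ge0\quad\text{for all }y\in B.
\]
If there is no such point, output $0$.

Let $\beta_\lambda$ minimize $f+\frac\lambda2\|\cdot\|_2^2$ on $B$. This point does not depend on the data. So with probability at least $4/5$, the pair $(\beta_\lambda,\nabla f(\beta_\lambda))$ meets the requirements. On that event put $\Delta=\hb-\beta_\lambda$. In the direction of $\Delta$, some group $j$ satisfies the centrality inequality for both pairs. Adding the two variational inequalities, and then using convexity of $f_j'$, gives
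\[
\lambda\|\Delta\|_2^2\le\ip{\nabla f(\beta_\lambda)-\widehat g}\Delta\le\ip{\nabla f_j'(\beta_\lambda)-\nabla f_j'(\hb)}\Delta+2\tau\|\Delta\|_2\le2\tau\|\Delta\|_2.
\]
Since $f$ is $1$-Lipschitz on $B$, we conclude that $\Ex(\hb)\le\lambda/2+2\tau/\lambda=O(\sqrt\psi)$.

\emph{Oblivious corruption.} Here sample splitting is valid, as in \cite{PSBR20}. Run $\lceil\psi^{-2}\rceil$ steps of projected gradient descent. Each step uses a fresh batch of $C\psi^{-2}\log(2/\psi)$ points, and takes as its gradient a vector that is central at the current iterate.

The batch is independent of the iterate. Couple it with a sample from $P$ so that each group is altered independently with probability at most $\eps b\le1/10$. Apply the bounded differences inequality to the supremum in \eqref{eq:mom}, and Hoeffding's inequality to the number of altered groups. The true gradient is then central except with probability $2e^{-cG}$. Here $G\ge5C\log(2/\psi)$, so a union bound over the steps applies when $C$ is large.

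Any two vectors central at the same point are within $2\tau$ of each other. So with probability at least $4/5$, all gradient errors are at most $2\tau$. With step size $\psi$, the average iterate then has excess risk $O(\psi+\tau)=O(\psi)$.
\end{proof}

\end{document}
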